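# THE SHARP SAMPLING THRESHOLD OF THE MIN-MAX ALGORITHM FOR TENSOR COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how fast the shrinkage parameter in the MIN-MAX algorithm of Wang and Xue can be decreased. We consider an incoherent $n\times\cdots\times n$ tensor of fixed order $N\ge3$ and bounded Tucker rank, whose entries are observed independently with a fixed probability $p$. All results hold with high probability for large $n$. Let the parameter start at the scale of the tensor and be multiplied by a fixed $\rho\in(0,1)$ in each iteration. If $\rho>1-p$, the relative error after $k$ iterations is $O(\rho^k)$ plus a constant multiple of the relative noise level. If $\rho<1-p$ and the noise is sufficiently small, the relative error stalls at $n^{-\gamma+o(1)}$, with an explicit exponent $\gamma$. For small noise, no nonincreasing parameter sequence and no rule for choosing the modes beats the rate $(1-p)^k$ during the first $c\log n$ iterations. Finally, without noise, extrapolating the feasibility step removes the threshold.

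*Mathematics subject classification:* 90C26, 15A69, 15A83.

*Key words:* Tensor completion with noise, MIN-MAX algorithm, Continuation, Sharp threshold, Iteration lower bound.

## 1. Introduction

Images, videos and other multiway data often have missing and noisy entries. Tensor completion seeks a low-rank tensor $\mathcal T$ from the entries of a noisy version $\mathcal Q$ on an index set $\Omega$. Liu *et al.* [8] minimized a weighted sum of the nuclear norms of the unfoldings $\mathcal X_{(i)}$. To save singular value decompositions, Wang and Xue [14] introduced the model

$$
\min_{\mathcal X}\ \alpha_1\min_i\|\mathcal X_{(i)}\|_*+\alpha_2\max_i\|\mathcal X_{(i)}\|_*\quad\text{s.t.}\quad\|P_\Omega(\mathcal X-\mathcal Q)\|_F\le\delta, \tag{1.1}
$$

where $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2=1$. Each iteration of their MIN-MAX algorithm shrinks the singular values in two modes, restores feasibility, and multiplies the shrinkage parameter by $\rho$. Their convergence analysis concerns stationarity of a subsequence and uses a descent condition on the iterates [14, (4.3)]. It gives no rate or recovery guarantee, and it does not relate $\rho$ to the sampling rate.

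Decreasing the shrinkage parameter is a standard device in matrix completion [9, 10]. Eghbali and Fazel [5], extending Xiao and Zhang [15], proved linear convergence of a homotopy method with inner iterations. They assume a restricted isometry property, which entry sampling lacks. The closest work for tensors is that of Bachmayr and Schneider [1]. They combine successive shrinkage of unfoldings with a strict contraction, and obtain every rate slower than that of the contraction. In completion, however, the feasibility step is the identity on the missing entries, so it is not a strict contraction.

In the negative direction, Lin, Chen and Ma [7] observed for robust principal component analysis that summable shrinkage parameters can prevent convergence to the optimum. Summability alone cannot decide the present question: every geometric sequence is summable, and we show that some succeed and others fail.

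### 1.1. The Main Results

The following assumption is in force throughout.

**Assumption 1.1.** The numbers $N\ge3$, $r\ge1$, $\nu\ge0$ and $p\in(0,1)$ are fixed, and $q=1-p$. The nonzero tensor $\mathcal T\in\mathbb R^{n\times\cdots\times n}$ has the form $\mathcal G\times_1U_1\cdots\times_NU_N$. Each $U_i$ has at most $r$ columns, which are orthonormal, and its entries have modulus at most $\sqrt{\mu/n}$, where $1\le\mu\le\log^\nu n$. Each index belongs to $\Omega$ independently with probability $p$, and $\|P_\Omega(\mathcal Q-\mathcal T)\|_F\le\delta$.

There is no condition on the core $\mathcal G$, and the noise may depend on $\Omega$. Gaussian factors, as used in [14], give $\mu=O(\log n)$ with high probability.

Let $\mathcal U^k$ be the output after $k$ iterations. Let the shrinkage parameters be $\lambda_k=\rho^k\lambda_0$, with $\rho$ fixed and $\lambda_0$ comparable to $\|\mathcal T\|_F$. With high probability for large $n$, we prove the following.

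(i) If $\rho>q$, then $\|\mathcal U^k-\mathcal T\|_F\le C(\rho^k\|\mathcal T\|_F+\delta)$ for every $k\ge1$ (Theorem 4.1).

(ii) If $\rho<q$, put

$$
\gamma=\frac{\log(1/q)}{2\log(q/\rho)}. \tag{1.2}
$$

For $\delta\le n^{-\gamma-1/2}\|\mathcal T\|_F$, the relative error is always at least $cn^{-\gamma}$ and eventually at most $C(\mu/n)^\gamma$. The lower bound holds for every $\lambda_0>0$ (Theorem 5.1).

Thus the value $\rho=0.92$ used in [14] has its threshold for exact recovery at $8\%$ of the entries, even for rank one.

We also examine two ways to improve the algorithm. For $\delta\le\|\mathcal T\|_F/n$, every nonincreasing parameter sequence and every choice of modes leave a relative error of at least $q^k/2$ for $k\le c\log n$ (Theorem 5.2). In contrast, for $\delta=0$ an extrapolated feasibility step attains every fixed rate $\rho\in(0,1)$ (Theorem 4.2).

### 1.2. Notation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\mathcal X\|_{(i)}=\|\mathcal X_{(i)}\|_2$. The entrywise product is $\circ$, the complement of $\Omega$ is $\overline\Omega$, and $\operatorname{Diag}(A)$ is the diagonal part of $A$. Put $\Xi=\mathbf 1_\Omega-p$, so that

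$$
P_\Omega\mathcal X=p\mathcal X+\Xi\circ\mathcal X,\qquad P_{\overline\Omega}\mathcal X=q\mathcal X-\Xi\circ\mathcal X.
$$

The maps $P_i\mathcal X=\mathcal X\times_iU_iU_i^\top$ are commuting orthogonal projections. Define

$$
\mathbb S=\operatorname{range}(P_1\cdots P_N),\qquad \Pi=(I-P_1)\cdots(I-P_N),\qquad\mathbb T=\ker\Pi\supset\mathbb S,
$$

$$
\mathbb K=\operatorname{conv}\{v_1\otimes\cdots\otimes v_N:\|v_j\|_\infty\le n^{-1/2}\},\qquad\varepsilon=\mu^{N/2}n^{-1/2}\log n.
$$

Expansion in the columns of the $U_i$ shows that

$$
\mathcal L\in(\mu r)^{N/2}\|\mathcal L\|\,\mathbb K\qquad\text{for }\mathcal L\in\mathbb S. \tag{1.3}
$$

The shrinkage operator $D_\tau$ replaces each singular value $\sigma$ by $(\sigma-\tau)_+$. It is the proximal map of $\tau\|\cdot\|_*$ [3], so

$$
\|D_\tau A-D_\tau B\|^2\le\langle D_\tau A-D_\tau B,A-B\rangle. \tag{1.4}
$$

In particular it is nonexpansive. Directly from its definition,

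$$
\|D_\tau A\|\le(\|A\|-\tau)_+,\qquad\|A-D_\tau A\|\le\tau\sqrt{\operatorname{rank}A}. \tag{1.5}
$$

Its application to the mode-$i$ unfolding of a tensor is denoted by $D^i_\tau$. Shrinkage does not enlarge row or column spaces, so $D^i_\tau\mathbb S\subset\mathbb S$.

Positive constants $c,C,c_0,C_0,\dots$ depend only on $N,r,\nu,p$ and, where they occur, on the fixed parameters $\rho$ and $a$. We always take $n$ sufficiently large in terms of the same quantities.

### 1.3. Organization

Section 2 describes the algorithm and a comparison sequence. Section 3 establishes the required properties of the sample. Section 4 proves convergence above the threshold, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. The Algorithm

In this section, we state the algorithm of [14] with arbitrary modes and parameters.

**Algorithm 2.1.** Given $\lambda_0\ge\lambda_1\ge\cdots>0$, start from $\mathcal Y^0=0$. For $k=0,1,\dots$, choose modes $i_k,j_k$ and compute

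$$
\begin{aligned}
&\widetilde{\mathcal X}^{k+1}=D^{i_k}_{\lambda_k/2}(\mathcal Y^k),\qquad
\widetilde{\mathcal Y}^{k+1}=D^{j_k}_{\lambda_k/2}(\widetilde{\mathcal X}^{k+1}),\qquad
\widetilde{\mathcal U}^{k+1}=\tfrac12(\widetilde{\mathcal X}^{k+1}+\widetilde{\mathcal Y}^{k+1}),\\
&\beta_{k+1}=\min\{1,\ \delta/\|P_\Omega(\widetilde{\mathcal U}^{k+1}-\mathcal Q)\|\},\\
&\mathcal Y^{k+1}=\widetilde{\mathcal Y}^{k+1}+(1-\beta_{k+1})P_\Omega(\mathcal Q-\widetilde{\mathcal Y}^{k+1}),\\
&\mathcal U^{k+1}=\widetilde{\mathcal U}^{k+1}+(1-\beta_{k+1})P_\Omega(\mathcal Q-\widetilde{\mathcal U}^{k+1}).
\end{aligned}
$$

We set $\beta_{k+1}=0$ if $\delta=0$, and $\delta/0=\infty$ if $\delta>0$.

In [14], $\lambda_k=\rho^k\lambda_0$, the mode $i_k$ minimizes the nuclear norm of $\mathcal X^k=2\mathcal U^k-\mathcal Y^k$, and $j_k$ maximizes that of $\mathcal Y^k$. That paper initializes $\mathcal X^0=0$, and we give $\mathcal Y^0$ the same value. We omit the stopping test, since it returns one of the $\mathcal U^k$.

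The tensor $\mathcal U^k$ is the Euclidean projection of $\widetilde{\mathcal U}^k$ onto the feasible set of (1.1), which contains $\mathcal T$. Hence $\|\mathcal U^k-\mathcal T\|\le\|\widetilde{\mathcal U}^k-\mathcal T\|$. For $k\ge1$ we can also write

$$
\mathcal Y^k=\widetilde{\mathcal Y}^k+P_\Omega(\mathcal T-\widetilde{\mathcal Y}^k)+\mathcal E^k,\qquad
\mathcal E^k=P_\Omega(\mathcal Q-\mathcal T)-\beta_kP_\Omega(\mathcal Q-\widetilde{\mathcal Y}^k). \tag{2.1}
$$

By homogeneity, **we assume $\|\mathcal T\|=1$ from now on, except in the statements of the theorems.**

The comparison sequence replaces $P_\Omega$ by its mean and uses the modes of the actual run. Put $\mathcal A^1=\mathcal B^1=0$ and

$$
\mathcal A^{k+1}=D^{i_k}_{\lambda_k/2}(q\mathcal B^k+p\mathcal T),\qquad\mathcal B^{k+1}=D^{j_k}_{\lambda_k/2}(\mathcal A^{k+1}). \tag{2.2}
$$

These tensors lie in $\mathbb S$. Define

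$$
d_k=\|\widetilde{\mathcal X}^k-\mathcal A^k\|,\qquad h_k=\|\mathcal T-\mathcal B^k\|,\qquad g_k=\|\mathcal T-\tfrac12(\mathcal A^k+\mathcal B^k)\|.
$$

Then $d_1=0$, $g_1=h_1=1$ and $\|\widetilde{\mathcal Y}^k-\mathcal B^k\|\le d_k$. Nonexpansiveness and (1.5) show that one shrinkage increases the distance to $\mathcal T$ by at most $\sqrt r\lambda_k/2$. Therefore

$$
\max\{g_{k+1},h_{k+1}\}\le qh_k+\sqrt r\lambda_k. \tag{2.3}
$$

By (1.5) and induction, $\|\mathcal B^k\|\le\|\mathcal A^k\|\le\min\{1-q^{k-1},(1-\lambda_{k-1}/2)_+\}$. Also $\|\mathcal A^k-\mathcal B^k\|\le\min\{2,\sqrt r\lambda_{k-1}/2\}$. It follows that

$$
\min\{g_k,h_k\}\ge\max\big\{q^{k-1},\min\{1,\lambda_{k-1}/2\}\big\},\qquad\|\mathcal A^k-\mathcal B^k\|\le2\sqrt r\,g_k. \tag{2.4}
$$

## 3. Sampling Conditions

In this section, we isolate the only probabilistic step and then give two perturbation estimates for shrinkage. Part (ii) of the first lemma is a version of the tangent space estimate of Candès and Recht [4].

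**Lemma 3.1.** *With probability at least $1-1/n$, the following hold for all modes $i$.*

(i) *$\|\Xi\circ\mathcal L\|_{(i)}\le Cn^{-1/2}$ for $\mathcal L\in\mathbb K$, and $\|\Xi\circ\mathcal L\|_{(i)}\le\varepsilon\|\mathcal L\|$ for $\mathcal L\in\mathbb S$.*

(ii) *$|\langle\Xi\circ\mathcal A,\mathcal B\rangle|\le\varepsilon\|\mathcal A\|\|\mathcal B\|$ for $\mathcal A,\mathcal B\in\mathbb T$.*

(iii) *For $\mathcal L\in\mathbb K$ and $W=(\Xi\circ\mathcal L)_{(i)}$,*

$$
\|WW^\top-pq\operatorname{Diag}(\mathcal L_{(i)}\mathcal L_{(i)}^\top)\|_2\le Cn^{-N/2}.
$$

*Proof.* Let $\xi_1,\dots,\xi_M$ be the columns of $\Xi_{(i)}$, where $M=n^{N-1}$. For a unit vector $x$, the variables $\langle x,\xi_t\rangle$ are independent, have variance $pq$, and are sub-Gaussian with an absolute constant. For fixed signs $w_t$ and $K\ge1$, Bernstein's inequality for sub-exponential variables [13, Theorem 2.8.1] gives

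$$
\Pr\Big(\Big|\sum_tw_t(\langle x,\xi_t\rangle^2-pq)\Big|>K\sqrt{nM}\Big)\le2e^{-cKn}.
$$

Take a union bound over the modes, a $1/4$-net of the sphere with at most $9^n$ points, and the at most $2^{(N-1)n}$ tensor products $w$ of $N-1$ sign vectors. For a large constant $K$, we obtain with probability at least $1-e^{-n}$ that

$$
\Big\|\sum_tw_t(\xi_t\xi_t^\top-pqI)\Big\|_2\le Cn^{N/2}. \tag{3.1}
$$

By multilinearity, (3.1) extends to all tensor products $w$ of vectors in $[-1,1]^n$.

Taking all $w_t=1$ gives $\|\Xi\|_{(i)}\le C\sqrt M$. For a generator $\mathcal L=v_1\otimes\cdots\otimes v_N$ of $\mathbb K$,

$$
(\Xi\circ\mathcal L)_{(i)}=\operatorname{diag}(v_i)\,\Xi_{(i)}\operatorname{diag}\Big(\bigotimes_{j\ne i}v_j\Big).
$$

Convexity and (1.3) now give (i). For a second generator $\mathcal L'=v_1'\otimes\cdots\otimes v_N'$, put $w=M\bigotimes_{j\ne i}(v_j\circ v_j')$. Then

$$
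\begin{aligned}
&(\Xi\circ\mathcal L)_{(i)}(\Xi\circ\mathcal L')_{(i)}^\top-pq\operatorname{Diag}\big(\mathcal L_{(i)}(\mathcal L'_{(i)})^\top\big)\\
&\qquad=M^{-1}\operatorname{diag}(v_i)\Big[\sum_tw_t(\xi_t\xi_t^\top-pqI)\Big]\operatorname{diag}(v_i').
\end{aligned}
$$

This matrix has spectral norm at most $Cn^{-N/2}$. The left side is bilinear in $(\mathcal L,\mathcal L')$, so (iii) follows.

For (ii), let $z_x$ be the projection onto $\mathbb T$ of the standard basis tensor with index $x$. Then

$$
\|z_x\|^2=1-\prod_j(1-\|U_j^\top e_{x_j}\|^2)\le R:=N\mu r/n,\qquad\sum_xz_xz_x^\top=I-\Pi.
$$

The independent centered summands of $\sum_x\Xi_xz_xz_x^\top$ have norm at most $R$, and the sum of their second moments has norm at most $R$. By the matrix Bernstein inequality [12, Theorem 1.4], the norm of the sum exceeds $\varepsilon$ with probability at most

$$
2n^N\exp\Big(-\frac{\varepsilon^2/2}{R+R\varepsilon/3}\Big)\le2n^Ne^{-c\log^2n}.
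$$

This proves (ii). □

**From now on we fix an $\Omega$ with these three properties.** The remaining arguments are deterministic. They therefore apply simultaneously to all admissible noise, modes and parameters, even if these are chosen with knowledge of $\mathcal T$ and $\Omega$.

By (ii), for $\mathcal L\in\mathbb T$ and large $n$,

$$
\|P_\Omega\mathcal L\|\ge\tfrac34\sqrt p\,\|\mathcal L\|,\qquad\|P_{\overline\Omega}\mathcal L\|\ge q\|\mathcal L\|. \tag{3.2}
$$

Since $\mathcal U^k=\widetilde{\mathcal U}^k$ on $\overline\Omega$, (2.4) and (3.2) yield

$$
\|\mathcal U^k-\mathcal T\|\ge qg_k-d_k\ge q^k-d_k. \tag{3.3}
$$

The first perturbation estimate applies when shrinkage suppresses the sampling fluctuations.

**Lemma 3.2.** *Let $\mathcal A\in\mathbb S$, $\|\mathcal W\|_{(i)}\le w\le\tau$ and $\mathcal Z=D^i_\tau(\mathcal A+\mathcal W)$. Then $\operatorname{rank}\mathcal Z_{(i)}\le r$ and $\|\Pi\mathcal Z\|\le\sqrt r\,w^2/(4\tau)$.*

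*Proof.* Write $A,W$ for the mode-$i$ unfoldings. By Weyl's inequality, at most $r$ singular triples $(\sigma_l,u_l,v_l)$ of $A+W$ have $\sigma_l>\tau$. On unfoldings, $\Pi$ acts as $Z\mapsto PZP'$, where $P,P'$ are orthogonal projections with $PA=0$ and $AP'=0$. Thus $Pu_l=PWv_l/\sigma_l$ and $P'v_l=P'W^\top u_l/\sigma_l$, and

$$
(\Pi\mathcal Z)_{(i)}=PW\Big(\sum_{\sigma_l>\tau}\frac{\sigma_l-\tau}{\sigma_l^2}\,v_lu_l^\top\Big)WP'.
$$

The claim follows from $(\sigma-\tau)/\sigma^2\le1/(4\tau)$. □

The second estimate applies when the fluctuations survive and the rank becomes large. Let $S^i_\tau(\mathcal L)$ be obtained by multiplying each nonzero row $\ell$ of $\mathcal L_{(i)}$ by $\big(1-\tau/(\sqrt{pq}\,\|\ell\|)\big)_+$. Scaling rows by numbers in $[0,1]$ maps generators of $\mathbb K$ to generators. Hence $S^i_\tau(b\mathbb K)\subset b\mathbb K$ for $b>0$.

**Lemma 3.3.** *For $\mathcal A,\mathcal L\in b\mathbb K$ and $\tau>0$,*

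$$
\big\|D^i_\tau(\mathcal T-\mathcal A+\Xi\circ\mathcal L)-\big(\mathcal T-\mathcal A+\Xi\circ S^i_\tau(\mathcal L)\big)\big\|\le C(n^{1/4}\tau+n^{-1/4}b).
$$

*Proof.* Write $T,A,L,W$ for the mode-$i$ unfoldings of $\mathcal T,\mathcal A,\mathcal L,\Xi\circ\mathcal L$. Since $\|A\|_*\le b$, the best approximation $A'$ of rank at most $\lceil\sqrt n\rceil$ satisfies $\|A-A'\|\le n^{-1/4}b$. The matrix $F=T-A'$ has rank at most $C\sqrt n$.

Let $W'$ be $W$ projected on the left and right onto the orthogonal complements of the column and row spaces of $F$. Then $W-W'$ has rank at most $C\sqrt n$, so Lemma 3.1(i) gives $\|W-W'\|\le Cn^{-1/4}b$. By orthogonality, $D_\tau(F+W')=D_\tau F+D_\tau W'$. Nonexpansiveness and (1.5) therefore give

$$
\|D_\tau(T-A+W)-(T-A+D_\tau W)\|\le C(n^{1/4}\tau+n^{-1/4}b).
$$

Next, write $W=(WW^\top)^{1/2}V$ with $VV^\top=I$, and put $\Delta=(pq\operatorname{Diag}(LL^\top))^{1/2}$. Positive semidefinite matrices satisfy $\|X^{1/2}-Y^{1/2}\|_2\le\|X-Y\|_2^{1/2}$ [2, Theorem X.1.1]. By Lemma 3.1(iii) and $N\ge3$,

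$$
\|W-\Delta V\|\le Cn^{1/2-N/4}b\le Cn^{-1/4}b.
$$

Finally, $D_\tau(\Delta V)=\Phi\Delta V$, where $\Phi$ is the diagonal matrix of the row factors defining $S^i_\tau(\mathcal L)$, with factor zero for zero rows. Hence $\|D_\tau W-\Phi W\|\le2\|W-\Delta V\|$. Since $\Phi W$ is the unfolding of $\Xi\circ S^i_\tau(\mathcal L)$, the lemma follows. □

**Remark 3.1.** For $\delta=0$, the model (1.1) itself is exact at every fixed $p$, by the standard certificate argument [4, 11]. Let $\mathcal H\ne0$ vanish on $\Omega$, and let $\mathcal V\in\mathbb S$ be the folding of $UV^\top$, where $\mathcal T_{(i)}=U\Sigma V^\top$ is a compact singular value decomposition. Split $\mathcal H=\mathcal H'+\mathcal H''$ with $\mathcal H''_{(i)}=(I-UU^\top)\mathcal H_{(i)}(I-VV^\top)$.

Then $\mathcal H'\in\mathbb T$, $\operatorname{rank}\mathcal H'_{(i)}\le2r$ and $P_\Omega\mathcal H'=-P_\Omega\mathcal H''$. So (3.2) gives $\|\mathcal H_{(i)}\|_*\le C\|\mathcal H''_{(i)}\|_*$. Also $p\langle\mathcal V,\mathcal H\rangle=-\langle\Xi\circ\mathcal V,\mathcal H\rangle$. The subgradient inequality and Lemma 3.1(i) give

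$$
\|(\mathcal T+\mathcal H)_{(i)}\|_*-\|\mathcal T_{(i)}\|_*\ge\langle\mathcal V,\mathcal H\rangle+\|\mathcal H''_{(i)}\|_*\ge(1-C\varepsilon)\|\mathcal H''_{(i)}\|_*>0
$$

for every $i$. Thus the threshold proved below is caused by the algorithm.

## 4. Convergence Analysis

In this section, we first control the noise term and the distance to the comparison sequence. We then prove convergence for $\rho>q$.

**Lemma 4.1.** *If $d_k+\delta\le\sqrt p\,g_k/4$, then $\|\mathcal E^k\|\le C\delta$.*

*Proof.* By (3.2),

$$
\|P_\Omega(\widetilde{\mathcal U}^k-\mathcal Q)\|\ge\tfrac34\sqrt p\,g_k-d_k-\delta\ge\tfrac12\sqrt p\,g_k.
$$

By (2.4), $\|\widetilde{\mathcal X}^k-\widetilde{\mathcal Y}^k\|\le2\sqrt r\,g_k+2d_k\le Cg_k$. Therefore

$$
\beta_k\|P_\Omega(\widetilde{\mathcal Y}^k-\mathcal Q)\|\le C\beta_k\|P_\Omega(\widetilde{\mathcal U}^k-\mathcal Q)\|\le C\delta,
$$

and the claim follows from (2.1). □

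**Lemma 4.2.** *There are $c_0>0$ and $C_0\ge1$ with the following property. Let $k\ge1$ and $f_k=\varepsilon h_k+\delta$. If $\max\{d_k,f_k\}\le u\le c_0\min\{\lambda_k,1\}$, then*

$$
d_{k+1}\le\big(q+C_0\varepsilon+C_0\sqrt{u/\lambda_k}\big)u+C_0f_k.
$$

*Proof.* For small $c_0$, (2.4) and Lemma 4.1 give $\|\mathcal E^k\|\le C\delta$. Put $\mathcal R=\widetilde{\mathcal Y}^k-\mathcal B^k$, so that $\|\mathcal R\|\le u$. Apply Lemma 3.2 to the shrinkage of $\mathcal A^k+(\widetilde{\mathcal X}^k-\mathcal A^k)$. Since $\lambda_{k-1}\ge\lambda_k$, it gives $\|\Pi\mathcal R\|\le Cu^2/\lambda_k$.

By (2.1), $\mathcal Y^k=q\mathcal B^k+p\mathcal T+\mathcal W$, where

$$
\mathcal W=q\mathcal R-\Xi\circ\mathcal R+\Xi\circ(\mathcal T-\mathcal B^k)+\mathcal E^k. \tag{4.1}
$$

Lemma 3.1(i) gives $\|\mathcal W\|_{(i_k)}\le Cu\le\lambda_k/2$ for small $c_0$. Put $\mathcal H=\widetilde{\mathcal X}^{k+1}-\mathcal A^{k+1}$ and $d=\|\mathcal H\|=d_{k+1}$. By Lemma 3.2, $\mathcal H_{(i_k)}$ has rank at most $2r$, and $\|\Pi\mathcal H\|\le Cu^2/\lambda_k$. The rank bound gives

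$$
|\langle\mathcal H,\Xi\circ(\mathcal T-\mathcal B^k)+\mathcal E^k\rangle|\le Cf_kd.
$$

Splitting $\mathcal H$ and $\mathcal R$ along $\mathbb T\oplus\mathbb T^\perp$ and using Lemma 3.1(ii), we also get

$$
|\langle\mathcal H,\Xi\circ\mathcal R\rangle|\le\varepsilon du+d\|\Pi\mathcal R\|+u\|\Pi\mathcal H\|.
$$

Thus (1.4) yields

$$
d^2\le\langle\mathcal H,\mathcal W\rangle\le d\big(qu+\varepsilon u+Cu^2/\lambda_k+Cf_k\big)+Cu^3/\lambda_k.
$$

For $x,y\ge0$, the inequality $d^2\le xd+y$ implies $d\le x+\sqrt y$. Since $u/\lambda_k\le1$, the lemma follows. □

**Lemma 4.3.** *For every $k$, both $\|\mathcal Y^{k+1}-\mathcal T\|$ and $\|\mathcal U^{k+1}-\mathcal T\|$ are at most $\|\mathcal Y^k-\mathcal T\|+2\sqrt r\lambda_k$.*

*Proof.* We drop the index $k+1$, and put $s=\|\mathcal Y^k-\mathcal T\|$ and $t=\sqrt r\lambda_k/2$. As in (2.3), $\|\widetilde{\mathcal X}-\mathcal T\|\le s+t$ and $\|\widetilde{\mathcal Y}-\mathcal T\|\le s+2t$. This proves the claim for $\mathcal U$.

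The tensor $\widetilde{\mathcal X}-\widetilde{\mathcal Y}$ is a subgradient of $\mathcal Z\mapsto\frac{\lambda_k}2\|\mathcal Z_{(j_k)}\|_*$ at $\widetilde{\mathcal Y}$. This function has a subgradient of norm at most $t$ at $\mathcal T$. Monotonicity gives $\langle\widetilde{\mathcal X}-\widetilde{\mathcal Y},\widetilde{\mathcal Y}-\mathcal T\rangle\ge-t(s+2t)$. With $v=\|\widetilde{\mathcal X}-\widetilde{\mathcal Y}\|/2$, it follows that

$$
\|\widetilde{\mathcal Y}-\mathcal T\|^2+4v^2\le(s+t)^2+2t(s+2t)\le(s+3t)^2.
$$

If $\beta=1$, we are done. Otherwise put $y=\|P_\Omega(\widetilde{\mathcal Y}-\mathcal Q)\|$ and $z=(1-\beta)y$. Then $\delta=\beta\|P_\Omega(\widetilde{\mathcal U}-\mathcal Q)\|\le\beta(y+v)$. On $\Omega$ we have $\mathcal Y-\mathcal T=\beta(\widetilde{\mathcal Y}-\mathcal Q)+(\mathcal Q-\mathcal T)$. Hence

$$
\|\mathcal Y-\mathcal T\|^2-\|\widetilde{\mathcal Y}-\mathcal T\|^2\le z\big(2\delta-(1+\beta)y\big)\le z(2v-z)\le v^2.
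$$

Thus $\|\mathcal Y-\mathcal T\|\le s+3t$. □

**Theorem 4.1.** *Let Assumption 1.1 hold, and fix $\rho\in(q,1)$ and $a\in(0,1]$. For large $n$, with probability at least $1-1/n$, every run of Algorithm 2.1 with $\lambda_k=\rho^k\lambda_0$ and $a\le\lambda_0/\|\mathcal T\|\le1/a$ satisfies*

$$
\|\mathcal U^k-\mathcal T\|\le C(\rho^k\|\mathcal T\|+\delta),\qquad k\ge1.
$$

*If $\delta=0$, then also $\|\mathcal U^k-\mathcal T\|\ge c\rho^k\|\mathcal T\|$.*

*Proof.* Since $\rho>q$, (2.3) gives $g_k,h_k\le C_1\lambda_k$. Choose a constant $\eta>0$ with

$$
\eta\le\min\{c_0a,\ qa/4\},\qquad C_0\sqrt\eta\le(\rho-q)/4,
$$

and put $\eta'=\eta(\rho-q)/(4C_0)$. For large $n$, $C_0\varepsilon\le(\rho-q)/4$ and $C_1\varepsilon\le\eta'$. Let $m$ be the first $k\ge1$ with $\delta>\eta'\lambda_k$, and let $m=\infty$ if $\delta=0$.

For $k<m$ we have $f_k\le2\eta'\lambda_k$. If $d_k\le\eta\lambda_k$, then Lemma 4.2 with $u=\eta\lambda_k$ gives

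$$
d_{k+1}\le\Big(q+\frac{\rho-q}2\Big)\eta\lambda_k+\frac{\rho-q}2\eta\lambda_k=\eta\lambda_{k+1}.
$$

By induction, $d_k\le\eta\lambda_k$ and $\|\mathcal U^k-\mathcal T\|\le g_k+d_k\le C\lambda_k$ for $k\le m$.

If $m$ is finite, then $\lambda_m\le C\delta$ and $\|\mathcal Y^m-\mathcal T\|\le h_m+d_m+\delta\le C\delta$. For $k>m$, Lemma 4.3 gives

$$
\|\mathcal U^k-\mathcal T\|\le C\delta+\frac{2\sqrt r\lambda_m}{1-\rho}\le C\delta.
$$

Finally, (2.4) gives $g_k\ge a\lambda_k/2$. For $\delta=0$, (3.3) therefore yields $\|\mathcal U^k-\mathcal T\|\ge qa\lambda_k/4$. □

The restriction $\rho>q$ disappears if the input of the shrinkage may be infeasible. The step length $1/p$ used next is familiar from singular value projection [6].

**Theorem 4.2.** *Let Assumption 1.1 hold with $\delta=0$, and fix any $\rho\in(0,1)$ and $a\in(0,1]$. In Algorithm 2.1, replace the update of $\mathcal Y^k$, $k\ge1$, by*

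$$
\mathcal Y^k=\widetilde{\mathcal Y}^k+p^{-1}P_\Omega(\mathcal Q-\widetilde{\mathcal Y}^k).
$$

*For large $n$, with probability at least $1-1/n$, every run with $\lambda_k=\rho^k\lambda_0$ and $a\le\lambda_0/\|\mathcal T\|\le1/a$ satisfies $\|\mathcal U^k-\mathcal T\|\le C\rho^k\|\mathcal T\|$ for all $k\ge1$.*

*Proof.* Replace $q\mathcal B^k+p\mathcal T$ by $\mathcal T$ in (2.2). Then (2.3) holds with $0$ in place of $q$. Moreover, $\mathcal Y^k=\mathcal T+\mathcal W$, where (4.1) becomes

$$
\mathcal W=p^{-1}\big(\Xi\circ(\mathcal T-\mathcal B^k)-\Xi\circ\mathcal R\big).
$$

The terms $q\mathcal R$ and $\mathcal E^k$ are absent, and the other two are multiplied by a constant. So Lemma 4.2 also holds with $0$ in place of $q$, after adjusting $c_0$ and $C_0$. The induction in the proof of Theorem 4.1, with $m=\infty$ and $\rho$ in place of $\rho-q$, gives $g_k+d_k\le C\lambda_k$. □

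## 5. Lower Bounds

In this section, we return to Algorithm 2.1. When the parameters decrease too fast, they reach the size of the sampling fluctuations, and the comparison sequence (2.2) no longer describes the run. We continue the analysis with a second comparison sequence, in which no entry of the error decreases by more than the factor $q$ per iteration. Put

$$
J=\Big\lfloor\frac{\log n}{16\log(4/q)}\Big\rfloor.
$$

**Lemma 5.1.** *Suppose that $m\ge1$ and $d_m+\delta+\lambda_m\le n^{-3/8}h_m$. Define*

$$
\mathcal L^m=\mathcal T-\mathcal B^m,\qquad\mathcal L^{k+1}=q\mathcal L^k+pS^{j_k}_{\lambda_k/2}\big(S^{i_k}_{\lambda_k/2}(\mathcal L^k)\big).
$$

*Then*

$$
\|\mathcal Y^k-\mathcal T+P_{\overline\Omega}\mathcal L^k\|\le\tfrac12q^{k-m+1}h_m,\qquad m\le k\le m+J, \tag{5.1}
$$

$$
\min\big\{\|P_{\overline\Omega}(\mathcal Y^k-\mathcal T)\|,\ \|P_{\overline\Omega}(\mathcal U^k-\mathcal T)\|\big\}\ge\tfrac12q^k,\qquad m<k\le m+J. \tag{5.2}
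$$

*Proof.* Put $b=(\mu r)^{N/2}h_m$ and $\zeta=n^{-1/8}h_m$. By (1.3) and convexity, all $\mathcal L^k$ lie in $b\mathbb K$. For $k\ge m$, the error in Lemma 3.3 with $\tau=\lambda_k/2$ is at most $C\zeta$.

Let $e_k$ be the left side of (5.1). By (2.4), $h_m\le(1+\sqrt r)g_m$, so Lemma 4.1 applies at $m$. Then (2.1) gives $e_m\le d_m+C\delta\le C\zeta$.

Fix $k\ge m$, and write $\mathcal L'=S^{i_k}_{\lambda_k/2}(\mathcal L^k)$ and $\mathcal L''=S^{j_k}_{\lambda_k/2}(\mathcal L')$. Entrywise, $\mathcal L'=\phi'\circ\mathcal L^k$ and $\mathcal L''=\phi''\circ\mathcal L^k$ with $0\le\phi''\le\phi'\le1$. The tensor $\mathcal Y^k$ is within $e_k$ of $\mathcal T-q\mathcal L^k+\Xi\circ\mathcal L^k$. By nonexpansiveness and two applications of Lemma 3.3, $\widetilde{\mathcal X}^{k+1}$ and $\widetilde{\mathcal Y}^{k+1}$ are within $e_k'=e_k+C\zeta$ of

$$
\mathcal X'=\mathcal T-q\mathcal L^k+\Xi\circ\mathcal L'\quad\text{and}\quad\mathcal Y'=\mathcal T-q\mathcal L^k+\Xi\circ\mathcal L'',
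$$

respectively. Let $\mathcal U'=(\mathcal X'+\mathcal Y')/2$.

On $\Omega$ we have $\Xi=q$, so

$$
\mathcal T-\mathcal X'=q(1-\phi')\circ\mathcal L^k,\qquad\mathcal T-\mathcal Y'=q(1-\phi'')\circ\mathcal L^k.
$$

Hence $\|P_\Omega(\mathcal T-\mathcal Y')\|\le2\|P_\Omega(\mathcal T-\mathcal U')\|$, and

$$
\|P_\Omega(\widetilde{\mathcal Y}^{k+1}-\mathcal Q)\|\le2\|P_\Omega(\widetilde{\mathcal U}^{k+1}-\mathcal Q)\|+3\delta+3e_k'.
$$

By (2.1), $\|\mathcal E^{k+1}\|\le6\delta+3e_k'$.

On $\overline\Omega$ we have $\Xi=-p$, so

$$
\mathcal T-\mathcal X'=(q+p\phi')\circ\mathcal L^k,\qquad\mathcal T-\mathcal Y'=(q+p\phi'')\circ\mathcal L^k=\mathcal L^{k+1}. \tag{5.3}
$$

Thus $e_{k+1}\le e_k'+\|\mathcal E^{k+1}\|\le4e_k+C\zeta$. It follows that $e_k$, and also $e_{k-1}'$ when $k>m$, is at most $C4^{k-m}\zeta$. For $k\le m+J$,

$$
C4^{k-m}\zeta\le Cn^{-1/16}q^{k-m}h_m\le\tfrac12q^{k-m+1}h_m,
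$$

which proves (5.1).

By (5.3), the approximations $\mathcal Y'$ and $\mathcal U'$ to the $k$-th iterates differ from $\mathcal T$ by at least $q^{k-m}|\mathcal L^m|$ in every entry of $\overline\Omega$. By (3.2), $\|P_{\overline\Omega}\mathcal L^m\|\ge qh_m$. The feasibility step does not change $\overline\Omega$. So both norms in (5.2) are at least

$$
q^{k-m+1}h_m-e_{k-1}'\ge\tfrac12q^{k-m+1}h_m\ge\tfrac12q^k,
$$

where the last inequality is (2.4). □

**Theorem 5.1.** *Let Assumption 1.1 hold, fix $\rho\in(0,q)$ and $a\in(0,1]$, and define $\gamma$ by (1.2). Let $\delta\le n^{-\gamma-1/2}\|\mathcal T\|$. For large $n$, with probability at least $1-1/n$, every run of Algorithm 2.1 with $\lambda_k=\rho^k\lambda_0$ has the following properties.*

(i) *For any $\lambda_0>0$, $\inf_{k\ge1}\|\mathcal U^k-\mathcal T\|\ge cn^{-\gamma}\|\mathcal T\|$.*

(ii) *If $a\le\lambda_0/\|\mathcal T\|\le1/a$, then $\limsup_{k\to\infty}\|\mathcal U^k-\mathcal T\|\le C(\mu/n)^\gamma\|\mathcal T\|$.*

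*Proof.* We have $\|\mathcal Y^1\|\le\|P_\Omega\mathcal Q\|\le2$. If $\lambda_1\ge4$, the second iteration therefore reproduces the first. In proving (i) we may delete such repetitions. So in both parts we can assume $\lambda_0\le C$. Since $\rho<q$, (2.3) then gives $h_k\le C_1q^k$ with $C_1\ge1$.

The ratio $\kappa_k=q^k/\lambda_k$ increases by the factor $q/\rho$ in each iteration, and $q^k=(\lambda_0\kappa_k)^{-2\gamma}$. For $x\ge1$, let $k(x)$ be the first $k\ge1$ with $\kappa_k\ge x$. Then

$$
cx^{-2\gamma}\le q^{k(x)}\le(\lambda_0x)^{-2\gamma}. \tag{5.4}
$$

Define

$$
m=k\Big(\frac1{\varepsilon\log^5n}\Big),\qquad m_1=k\Big(\frac1{2C_1}\sqrt{\frac n{\mu r}}\Big),\qquad m_2=1+k\Big(\frac{4\sqrt n}{1-\rho}\Big).
$$

The three arguments are increasing and differ by polylogarithmic factors. Hence

$$
m\le C\log n,\qquad m\le m_1<m_2\le m+C\log\log n\le m+J.
$$

By (5.4), $q^m\ge n^{-\gamma}$ for large $n$. Thus $\delta\le\varepsilon q^k$ and $f_k\le(C_1+1)\varepsilon q^k$ for $k\le m$.

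First, we prove by induction that

$$
d_k\le u_k:=C_2\varepsilon k^2q^k\quad(1\le k\le m),\qquad C_2=C_0(C_1+1)/q. \tag{5.5}
$$

For $k<m$ we have $f_k\le u_k\le C\varepsilon\log^2n$ and $u_k/\lambda_k=C_2\varepsilon k^2\kappa_k\le C\log^{-3}n$. So Lemma 4.2 applies, and $C_0\varepsilon+C_0\sqrt{u_k/\lambda_k}\le q/k$. It gives

$$
d_{k+1}\le q(1+1/k)u_k+C_2\varepsilon q^{k+1}=C_2\varepsilon(k^2+k+1)q^{k+1}\le u_{k+1}.
$$

This proves (5.5). In particular,

$$
d_m+\delta+\lambda_m\le C\varepsilon q^m\log^5n\le n^{-3/8}h_m,
$$

so Lemma 5.1 applies at $m$.

Next, we prove (i). By (3.3), (5.5) and (5.2), $\|\mathcal U^k-\mathcal T\|\ge q^k/2$ for all $k\le m_2$. Moreover, $\|P_{\overline\Omega}(\mathcal Y^{m_2}-\mathcal T)\|\ge q^{m_2}/2$. By (1.5), each shrinkage in iteration $l$ moves a tensor by at most $\sqrt n\lambda_l/2$. The feasibility step does not change $\overline\Omega$. Therefore, for $k>m_2$,

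$$
\|P_{\overline\Omega}(\mathcal U^k-\mathcal Y^{m_2})\|\le\frac{\sqrt n\,\lambda_{m_2}}{1-\rho}\le\frac{q^{m_2}}4.
$$

Every iterate thus has error at least $q^{m_2}/4$, which is at least $cn^{-\gamma}$ by (5.4).

Finally, we prove (ii). Since $\mathcal L^m\in\mathbb S$, every row of every unfolding of $\mathcal L^m$ has norm at most $\sqrt{\mu r/n}\,h_m$. Suppose that $m\le k<m_1$ and $\mathcal L^k=q^{k-m}\mathcal L^m$. Then the rows of the unfoldings of $\mathcal L^k$ have norm at most $C_1\sqrt{\mu r/n}\,q^k<\lambda_k/2$. Hence $S^{i_k}_{\lambda_k/2}(\mathcal L^k)=0$ and $\mathcal L^{k+1}=q\mathcal L^k$.

By induction and (5.1), $\|\mathcal Y^{m_1}-\mathcal T\|\le Cq^{m_1}$. Also $\lambda_{m_1}\le q^{m_1}$. Lemma 4.3 and (5.4) now give

$$
\|\mathcal U^k-\mathcal T\|\le Cq^{m_1}\le C(\mu/n)^\gamma,\qquad k>m_1.\qquad\square
$$

**Theorem 5.2.** *Let Assumption 1.1 hold with $\delta\le\|\mathcal T\|/n$. For large $n$, with probability at least $1-1/n$, every run of Algorithm 2.1, with any positive nonincreasing parameters and any modes, satisfies*

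$$
\|\mathcal U^k-\mathcal T\|\ge\tfrac12(1-p)^k\|\mathcal T\|,\qquad1\le k\le J.
$$

*Proof.* Note that $q^J\ge n^{-1/16}$. Also $h_k\le2$, so $f_k\le3\varepsilon$. Let $m$ be the first $k\in\{1,\dots,J\}$ with $\lambda_k\le n^{-0.45}$, and let $m=J$ if there is none. Put $u=n^{-0.47}$.

For $k<m$ we have $u/\lambda_k\le n^{-0.02}$ and $f_k=o(u)$, uniformly in $k$. Thus $d_k\le u$ implies $d_{k+1}\le(q+o(1))u\le u$ by Lemma 4.2. Hence $d_k\le u$ for $k\le m$, and (3.3) proves the claim for these $k$. If $m<J$, then

$$
d_m+\delta+\lambda_m\le3n^{-0.45}\le n^{-7/16}\le n^{-3/8}h_m.
$$

The remaining values of $k$ are covered by (5.2). □

**Remark 5.1.** Fix a relative accuracy $t\in(0,1/2)$, and let $\delta=0$ and $n$ be large. By Theorem 5.2, every run needs at least $\log(1/(2t))/\log(1/q)$ iterations to reach this accuracy. By Theorem 4.1, $\lceil\log(C/t)/\log(1/\rho)\rceil$ iterations suffice for any fixed $\rho>q$. Letting first $n\to\infty$ and then $t\to0$, the best possible iteration count is therefore

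$$
(1+o(1))\frac{\log(1/t)}{\log(1/(1-p))}.
$$

## 6. Concluding Remarks

For large incoherent tensors of bounded rank, the line $\rho+p=1$ separates exact recovery by the MIN-MAX algorithm from stagnation. Below this line, the exponent (1.2) of the error is sharp. The results hold for every sequence of modes, so choosing the smallest and largest nuclear norms changes neither the threshold nor the rate.

The experiments in [14] use $\rho=0.92$ and $p\ge0.2$, which is above the line. At $p=0.4$, retuning can asymptotically reduce the iteration count by a factor approaching $\log0.6/\log0.92\approx6.1$, and by no more in the sense of Remark 5.1. Without noise, the extrapolated step of Theorem 4.2 passes this limit.

The results are asymptotic in $n$, and we have not estimated how large $n$ must be. We have not treated the boundary $\rho=1-p$, sampling rates tending to zero, or the matrix case $N=2$, where the proof of Lemma 3.3 does not apply.
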